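\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ks}{k_{\mathrm{s}}}
\newcommand{\kp}{k_{\mathrm{p}}}
\newcommand{\rb}{r^{\mathrm{b}}}
\newcommand{\rin}{r^{\mathrm{c}}_{\mathrm{in}}}
\newcommand{\rexit}{r^{\mathrm{c}}_{\mathrm{exit}}}
\newcommand{\Uin}{U_{\mathrm{in}}}
\newcommand{\Uout}{U_{\mathrm{out}}}
\newcommand{\Lin}{L_{\mathrm{in}}}
\newcommand{\Lout}{L_{\mathrm{out}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\cexit}{c_{\mathrm{exit}}}
\newcommand{\pg}{\pi_{\mathrm{g}}}
\DeclareMathOperator{\sign}{sign}

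\begin{document}

\title{Certifying Control Requirements via Nonnegative Costs: A Short Proof of a Reward Shaping Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller obtained by reinforcement learning often has to reach a goal region by a deadline and stay there until a prescribed time. De Lellis, Coraggio, Russo, Musolesi, and di Bernardo designed a reward for which both requirements are certified by comparing the discounted return with a threshold. We give a short, self-contained proof of their theorem. Subtracting each reward from a constant turns the threshold into a budget for a sum of nonnegative costs, and violating either requirement exhausts the budget. We also show that the printed statement omits a condition on the exit reward, which its proof uses tacitly and its design procedure always meets. Stating this condition loses nothing: for every choice of constants that violates it, the printed theorem is either vacuous or false on a two-state system.
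\end{abstract}

\begin{IEEEkeywords}
Reward Shaping, Reinforcement Learning, Settling Time, Policy Certification, Discounted Cost
\end{IEEEkeywords}

\section{Introduction}

Reinforcement learning can produce controllers for plants as demanding as a tokamak \cite{degrave}. What it optimizes, however, is a discounted sum of rewards, whereas control specifications concern quantities such as settling time and steady-state error. To certify a learned policy from its return, one needs a theorem that connects the two.

De Lellis \emph{et al.} \cite{source} provide such a theorem. They add to a bounded reward a bonus for being in a goal region and a further term for leaving it. Under explicit inequalities on these terms, a return above a threshold implies timely arrival and no early exit \cite[Prop.~III.5]{source}. Their main theorem \cite[Thm.~III.17]{source} states this certificate for the greedy policy of a learned value function. The proof, which is the only one we know of, distinguishes three ways of failing the specification. In two of them, it passes to a sequence of states argued to be extremal and bounds the return of that sequence over the whole infinite horizon.

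Our proof draws on standard ideas. Shifting all rewards by a constant is the simplest case of \emph{potential-based shaping} \cite{ng}. In \emph{model predictive control}, a bound on a sum of nonnegative stage costs is used to force a visit to a target set \cite{limon}, and stability under discounted nonnegative costs is studied in \cite{postoyan}. In \emph{safe reinforcement learning}, a large penalty incurred within a bounded time is known to push the return below a threshold \cite{thomas,massiani}; our estimate for early exits is of the same kind as \cite[Lemma~2]{massiani}. We use no result of these papers, nor of \cite{source}, as a lemma.

The contributions of this paper are the following.
\begin{enumerate}
\item We observe that the two design inequalities of \cite{source} say exactly that each kind of violation costs at least a common budget. The theorem then follows because a sum of nonnegative terms is at least any part of it.
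\item We show that the theorem, read literally, is false when leaving the goal region is rewarded too generously. We determine all the constants for which it is true, and we prove it for all of them.
\end{enumerate}

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} gives the proof and its range of validity, Section~\ref{sec:example} presents a numerical counterexample to the uncorrected statement, and Section~\ref{sec:conclusions} concludes.

\section{Problem statement}\label{sec:problem}

\subsection{Problem set-up}

We keep the setting and notation of \cite{source}. The plant is
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad k=0,1,2,\dots,
\end{equation}
where $f:\X\times\U\to\X$, and the state space $\X$ and input set $\U$ are arbitrary nonempty sets. A \emph{policy} is a map $\pi:\X\to\U$, and $\phi^\pi(x)$ denotes the \emph{trajectory} that starts at $x_0=x$ and uses the inputs $u_k=\pi(x_k)$. The specification consists of a \emph{goal region} $\G\subset\X$ and two positive integers, the \emph{settling time} $\ks$ and the \emph{permanence time} $\kp$.

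\subsection{Acceptable sequences}

A \emph{state-space sequence} is any sequence $\xi=(x_k)_{k\ge0}$ in $\X$, whether or not it is a trajectory. It \emph{exits} at time $k\ge1$ if $x_{k-1}\in\G$ and $x_k\notin\G$.

\begin{definition}[Acceptability]
A state-space sequence is \emph{acceptable} if at least one of $x_0,\dots,x_{\ks}$ lies in $\G$ and there is no exit at any time $k\le\kp$. We call $\pi$ \emph{acceptable from $x$} when $\phi^\pi(x)$ has these two properties.
\end{definition}

\subsection{Using the return as a certificate}

Given a bounded reward $r:\X\times\X\times\U\to\mathbb{R}$ and a discount factor%
\footnote{The endpoints $\gamma=0,1$ are excluded because the hypotheses of \cite{source}, recalled in Assumption~\ref{ass:design}, divide by $\gamma$ and by $1-\gamma$.}
$\gamma\in(0,1)$, the \emph{return} of $\xi$ under $\pi$ is the absolutely convergent series
\begin{equation}
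J^\pi(\xi):=\sum_{k=1}^\infty\gamma^{k-1}\,r\bigl(x_k,x_{k-1},\pi(x_{k-1})\bigr).
\end{equation}

\begin{problem}\label{prob}
For the shaped reward and the threshold $\sigma$ of \cite{source}, establish when $J^\pi(\xi)>\sigma$ forces $\xi$ to be acceptable.
\end{problem}

\section{Main results}\label{sec:main}

Sections~\ref{sec:sequences} and~\ref{sec:policies} contain the entire proof of the theorem. Section~\ref{sec:range}, on which that proof does not depend, shows that no further nonvacuous case can be added.

\subsection{Certifying state-space sequences}\label{sec:sequences}

The first two assumptions are Assumptions III.1 and III.4 of \cite{source}.

\begin{assumption}[Shaped reward]\label{ass:reward}
The reward is
\begin{equation}\label{eq:reward}
r(x',x,u)=\rb(x',x,u)+
\begin{cases}
\rin, & x'\in\G,\\
0, & x\notin\G,\ x'\notin\G,\\
\rexit, & x\in\G,\ x'\notin\G,
\end{cases}
\end{equation}
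with $\rin,\rexit\in\mathbb{R}$. For real constants $\Lin\le\Uin$ and $\Lout\le\Uout$, the term $\rb$ lies in $[\Lin,\Uin]$ when $x'\in\G$ and in $[\Lout,\Uout]$ when $x'\notin\G$. In addition,
\begin{equation}\label{eq:inmin}
\rin\ge\Uout-\Lin.
\end{equation}
\end{assumption}

\begin{assumption}[Design inequalities]\label{ass:design}
Write $R:=\Uin+\rin$. The threshold $\sigma\in\mathbb{R}$ satisfies
\begin{align}
\sigma&\ge\frac{\Uout}{1-\gamma},\label{eq:sigma}\\
R&\le-\Uout\frac{1-\gamma^{\ks}}{\gamma^{\ks}}+\sigma\frac{1-\gamma}{\gamma^{\ks}},\label{eq:inmax}\\
\rexit&\le-\Uout-\frac{1}{\gamma^{\kp-1}}
\left[R\,\frac{1+\gamma^{\kp-1}(\gamma-1)}{1-\gamma}-\sigma\right].\label{eq:exitmax}
\end{align}
\end{assumption}

The third assumption is the one missing from the statement in \cite{source}. It says that an exit cannot earn more than the upper bound for a step ending in $\G$.

\begin{assumption}[Exit reward]\label{ass:exit}
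$\Uout+\rexit\le R$.
\end{assumption}

\begin{proposition}\label{pro:main}
Under Assumptions~\ref{ass:reward}--\ref{ass:exit}, a state-space sequence $\xi$ is acceptable whenever $J^\pi(\xi)>\sigma$ for some policy $\pi$.
\end{proposition}

\begin{proof}
Define a budget and two costs by
\[
B:=\frac{R}{1-\gamma}-\sigma,\quad
\cout:=R-\Uout,\quad
\cexit:=\cout-\rexit.
\]
Then $\cout\ge\Uin-\Lin\ge0$ by \eqref{eq:inmin}, and $\cexit\ge0$ by Assumption~\ref{ass:exit}. Multiplied by $\gamma^{\ks}/(1-\gamma)$ and by $\gamma^{\kp-1}$, respectively, \eqref{eq:inmax} and \eqref{eq:exitmax} rearrange to
\begin{equation}\label{eq:budget}
\cout\,\frac{1-\gamma^{\ks}}{1-\gamma}\ge B,\qquad
\cexit\,\gamma^{\kp-1}\ge B.
\end{equation}
Give step $k$ the cost $c_k:=R-r(x_k,x_{k-1},\pi(x_{k-1}))$. In the three cases of \eqref{eq:reward}, it is at least $0$, $\cout$, and $\cexit$, respectively. The inequality $J^\pi(\xi)>\sigma$ is equivalent to
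\begin{equation}\label{eq:cost}
\sum_{k=1}^\infty\gamma^{k-1}c_k<B,
\end{equation}
and every term of this sum is nonnegative.

If $x_0,\dots,x_{\ks}$ were all outside $\G$, the first $\ks$ terms alone would total at least $\cout(1-\gamma^{\ks})/(1-\gamma)\ge B$. If $\xi$ exited at a time $k\le\kp$, the $k$th term alone would be at least $\cexit\gamma^{\kp-1}\ge B$. Both contradict \eqref{eq:cost}.
\end{proof}

Since a single policy suffices, Proposition~\ref{pro:main} covers both the high-return sequences and the high-return trajectories of \cite{source}.

\begin{remark}[Comparison with the original proof]
Once the costs are nonnegative, every step not involved in a violation can be discarded. Hence there is no extremal sequence to identify or justify, and no infinite tail to estimate. Arriving late and never arriving become one case. Hypothesis \eqref{eq:sigma}, which \cite{source} uses for the latter, is not needed. It is in fact redundant, being equivalent to $\cout/(1-\gamma)\ge B$, which follows from \eqref{eq:budget}.
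\end{remark}

\begin{remark}[Generality of Assumption~\ref{ass:exit}]
Given the first two assumptions, the third holds in each of the following situations.
\begin{enumerate}
\item $\rexit\le0$, because then $\cexit\ge\cout\ge0$. The proof in \cite{source} tacitly works in this situation when it takes $\Uout$ as the largest reward available outside $\G$.
\item $\rin>\sigma(1-\gamma)-\Lin$, because then $B>0$, and \eqref{eq:budget} gives $\cexit>0$. This is \cite[Assumption~III.6]{source}, and it is satisfied by every output of the design procedure \cite[Algorithm~1]{source}.
\end{enumerate}
\end{remark}

\subsection{Certifying policies from a value function}\label{sec:policies}

Let $Q:\X\times\U\to\mathbb{R}$ be any function that admits a \emph{greedy policy}, that is, a policy $\pg$ with $\pg(x)\in\arg\max_{u\in\U}Q(x,u)$ for all $x$. The next statement is \cite[Thm.~III.17]{source}, with Assumption~\ref{ass:exit} made explicit. As there, $\ks$ and $\kp$ are counted from the instant at which the plant is in the state $x$.

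\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:reward}--\ref{ass:exit} hold and that $x\in\X$ satisfies
\begin{equation}\label{eq:sign}
\sign\Bigl(\max_{u\in\U}Q(x,u)-\sigma\Bigr)
=\sign\bigl(J^{\pg}(\phi^{\pg}(x))-\sigma\bigr).
\end{equation}
Then $\max_{u\in\U}Q(x,u)>\sigma$ implies that $\pg$ is acceptable from~$x$.
\end{theorem}

\begin{proof}
By \eqref{eq:sign}, $J^{\pg}(\phi^{\pg}(x))>\sigma$. Apply Proposition~\ref{pro:main} to $\xi=\phi^{\pg}(x)$.
\end{proof}

The guarantee for optimal policies \cite[Lemma~III.16]{source} follows in the same way. If some policy has return above $\sigma$ from $x$, so does every policy that is optimal from $x$, and Proposition~\ref{pro:main} applies to its trajectory.

\subsection{Exact range of validity}\label{sec:range}

The theorem is model-free: given the constants
\begin{equation}\label{eq:constants}
\gamma,\ \ks,\ \kp,\ \sigma,\ \Lin,\ \Uin,\ \Lout,\ \Uout,\ \rin,\ \rexit,
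\end{equation}
it makes a claim about every plant, goal region, and term $\rb$ obeying the bounds. We complete the answer to Problem~\ref{prob} by deciding this claim when Assumption~\ref{ass:exit} fails, that is, when $\cexit<0$.

\begin{proposition}\label{pro:range}
Let the constants \eqref{eq:constants} satisfy the inequalities in Assumptions~\ref{ass:reward} and~\ref{ass:design}, and let $\cexit<0$.
\begin{enumerate}
\item If $\cexit\ge(1-\gamma^2)B$, no return exceeds $\sigma$. The implications in Proposition~\ref{pro:main} and Theorem~\ref{thm:main} then hold vacuously.
\item If $\cexit<(1-\gamma^2)B$, both implications fail for a plant with two states and one input, even with the exact value function as $Q$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Thus the theorem as printed in \cite{source} is true for given constants if and only if
\[
\cexit\ge\min\{0,(1-\gamma^2)B\},
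\]
and Theorem~\ref{thm:main} contains every true case in which it can certify a policy.

\section{Numerical example}\label{sec:example}

The second alternative of Proposition~\ref{pro:range} does occur, as the following data show.

\paragraph{Plant}
Let
\begin{equation}\label{eq:plant}
\X=\{0,1\},\quad \G=\{1\},\quad \U=\{0\},\quad f(x,0)=1-x.
\end{equation}
There is only one policy, which is therefore greedy. We take $Q(x,0)$ to be its return from $x$, so that \eqref{eq:sign} holds at both states.

\paragraph{Reward and parameters}
Set $\rb$ and its four bounds to zero, and choose
\[
\gamma=\tfrac12,\quad \ks=1,\quad \kp=2,\quad \sigma=4,\quad \rin=1,\quad \rexit=5.
\]
Inequalities \eqref{eq:inmin}--\eqref{eq:exitmax} read $1\ge0$, $4\ge0$, $1\le4$, and $5\le-2(\tfrac32-4)=5$. Hence Assumptions~\ref{ass:reward} and~\ref{ass:design} hold.

\paragraph{Result}
From $x=0$, the trajectory is $(0,1,0,1,\dots)$ and the rewards are $1,5,1,5,\dots$, so
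\[
Q(0,0)=\frac{1+5/2}{1-1/4}=\frac{14}{3}>\sigma.
\]
All the printed hypotheses of \cite[Thm.~III.17]{source} are met. Nevertheless, the trajectory exits at time $2=\kp$ and is not acceptable.

\section{Conclusions}\label{sec:conclusions}

The certificate of \cite{source} reduces to the two inequalities \eqref{eq:budget}: waiting too long costs the whole budget, and so does one early exit. This gives a proof without extremal sequences, and it exposes the sign condition on which the result rests. The design procedure and the experiments of \cite{source} satisfy that condition and are unaffected by the correction.

The practical limitations of the method remain. Condition \eqref{eq:sign} on the learned value function must be secured separately, and \eqref{eq:budget} shows that, for a fixed positive budget, the required exit penalty grows exponentially with the permanence time.

\appendix

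\begin{proof}[Proof of Proposition~\ref{pro:range}]
We use the costs $c_k$ from the proof of Proposition~\ref{pro:main}. Their three lower bounds, the inequality $\cout\ge0$, and the equivalence of \eqref{eq:cost} with $J^\pi(\xi)>\sigma$ do not rely on Assumption~\ref{ass:exit}.

1) We have $c_k\ge\cexit$ at an exit and $c_k\ge0$ otherwise. Two consecutive steps cannot both be exits, and $\cexit<\gamma\cexit<0$. Hence $c_{2i+1}+\gamma c_{2i+2}\ge\cexit$ for every $i\ge0$. Summing with weights $\gamma^{2i}$ gives
\[
\sum_{k=1}^\infty\gamma^{k-1}c_k\ge\frac{\cexit}{1-\gamma^2}\ge B,
\]
so $J^\pi(\xi)\le\sigma$ for all $\xi$ and $\pi$. Condition \eqref{eq:sign} then excludes $\max_u Q(x,u)>\sigma$.

2) Take the plant \eqref{eq:plant}, with $\rb=\Uin$ when $x'=1$ and $\rb=\Uout$ when $x'=0$. Along the trajectory $(1,0,1,0,\dots)$, the cost is $\cexit$ at odd times and $0$ at even times. The discounted total is $\cexit/(1-\gamma^2)<B$, so the return exceeds $\sigma$, although there is an exit at time $1\le\kp$. Let $Q(x,0)$ be the return of the only policy from $x$. Then \eqref{eq:sign} holds and $Q(1,0)>\sigma$, but this policy is not acceptable from $x=1$.
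\end{proof}

\end{document}
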